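\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\apx}{\mathsf{APX}}
\newcommand{\adv}{\mathsf{ADV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{trace}

\title{How Many Samples Replace the Advice in\\ Online Linear and Semidefinite Programming?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning-augmented algorithm for online covering receives a suggested solution as advice. In practice this advice has to be extracted from past instances. We ask how many past instances an online algorithm needs in order to pay almost as little as the best fixed advice.

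For covering linear programs with $n$ variables, we show that $(1+o(1))\ln n/(R-1-\ln R)$ samples are necessary and sufficient to come within any fixed factor $R>1$. Learning a cheap feasible advice, by contrast, takes $\Omega(n)$ samples.

For covering semidefinite programs with $d\times d$ matrices, we obtain bounds that are linear in $d$ and independent of the number of variables, the condition number, and the sparsity. Without box constraints, the number of samples needed for a factor $1+\eps$ is $d/\eps$, up to a factor $O(\log(1/\eps))$. With box constraints it is $\Theta(d/\eps^2)$ for $d^{-1/2}\le\eps\le1$. The slower rate arises only when box constraints and non-diagonal matrices are both present.
\end{abstract}

\section{Introduction}

In an online covering problem, constraints are revealed one at a time, and the algorithm must satisfy each of them by increasing its variables. With $n$ variables, the best competitive ratio is $\Theta(\log n)$, both for linear programs (LPs) \cite{BN09} and for semidefinite programs (SDPs) \cite{EKN16}. A suggested solution, called \emph{advice}, can remove this loss. Extending the work of \cite{BMS20} on set cover, Grigorescu, Lin, Silwal, Song, and Zhou \cite{GLS22} gave algorithms for covering LPs and SDPs, with and without box constraints, whose cost is within a constant factor of any feasible fractional advice.

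The advice has to come from somewhere. The experiments of \cite{GLS22} take it from earlier instances, and their Appendix~A bounds the number of instances needed to learn a predictor by a polynomial in the instance size. A polynomial is unavoidable if the goal is to output a cheap feasible vector. To see this, hide a random set of $n/(8R)$ unit-cost variables, and let each instance demand $x_j\ge1$ for one random hidden $j$. After $n/(32R)$ samples, any vector costing at most $R$ times the hidden set is feasible with probability at most $1/2$.

However, an online algorithm does not need a feasible vector in advance, since it can add to its solution as the constraints arrive. This leads to our question.
\begin{center}
\emph{How many past instances does an online algorithm need to do as well as the best advice?}
\end{center}

\paragraph{Preliminaries.}
The cost vector $c\in\R_{>0}^n$ is known and common to all instances. The domain $\cX$ is $\R_{\ge0}^n$, or $[0,1]^n$ if there are \emph{box constraints}. An LP instance is a finite sequence of constraints $a^\top x\ge1$ with $a\ge0$. For SDPs, positive semidefinite (PSD) matrices $A_1,\dots,A_n\in\R^{d\times d}$ are also known and common to all instances, and we write $A(x)=\sum_jx_jA_j$. An SDP instance is a finite sequence of PSD \emph{demands} $B^{(1)}\preceq B^{(2)}\preceq\cdots$, and the $i$-th constraint is $A(x)\succeq B^{(i)}$.

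On each instance the algorithm starts from $x=0$, never decreases a variable, and satisfies each constraint on arrival. Its final cost $c^\top x$ is denoted $\apx$, and the offline optimum is denoted $\opt$.

\begin{definition}
For a distribution $\cD$ over instances, $\adv(\cD)$ is the least cost of a vector in $\cX$ that is feasible for almost every instance. An \emph{$N$-sample algorithm} sees $N$ independent instances from $\cD$ and then solves a fresh one online. It is \emph{$C$-consistent} if $\E[\apx]\le C\cdot\adv(\cD)$ for every $\cD$ with $\adv(\cD)<\infty$.
\end{definition}

Thus $\adv(\cD)$ is the loss of the best constant predictor under the loss suggested in \cite[Appendix~A]{GLS22}, which charges the cost of a feasible advice and infinity otherwise. The algorithm knows neither $\cD$ nor $\adv(\cD)$.

\subsection{Our Contributions}

\paragraph{Online covering linear programs.}
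We show that logarithmically many samples are enough, and we determine the leading constant.

\begin{theorem}[Informal]\label{thm:lp-inf}
Fix $R>1$. For covering LPs with $n$ variables, with or without box constraints, the least number of samples that allows $R$-consistency is
\[(1+o(1))\,\frac{\ln n}{R-1-\ln R}.\]
\end{theorem}

For $R=1+\eps$ with $\eps$ small, this is about $2\ln n/\eps^2$. The formal versions are Theorems~\ref{thm:lp} and~\ref{thm:lp-lb}. The upper bound also holds for SDPs.

\paragraph{Online covering semidefinite programs.}
For an SDP only the matrix $A(x)$ matters. It has about $d^2/2$ entries, and the classical scenario bound \cite{CC05} accordingly calls for order $d^2$ samples when $n$ is large. We show that the right order is $d$.

\begin{theorem}[Informal]\label{thm:sdp-inf}
For covering SDPs without box constraints and small $\eps$, $O(\frac d\eps\log\frac1\eps)$ samples suffice for $(1+\eps)$-consistency, and $\Omega(d/\eps)$ samples are necessary.
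\end{theorem}

The formal versions are Theorems~\ref{thm:sdp} and~\ref{thm:sdp-lb}(a).

\paragraph{Adding box constraints.}
Box constraints make no difference in Theorem~\ref{thm:lp-inf}. They also leave Theorem~\ref{thm:sdp-inf} intact if all matrices are diagonal (Proposition~\ref{prop:diag}). For general matrices they change the rate.

\begin{theorem}[Informal]\label{thm:box-inf}
For covering SDPs with box constraints, the best consistency of an $N$-sample algorithm is $1+\Theta\big(\sqrt{d/(N+1)}\big)$ for all $N$ from $0$ up to a constant times $d^2$. The upper bound holds for every $N$.
\end{theorem}

The formal versions are Theorems~\ref{thm:box} and~\ref{thm:sdp-lb}(b). The upper bound includes an $O(\sqrt d)$-competitive algorithm for box-constrained SDPs that uses no samples. The ratios in \cite{EKN16,GLS22} depend instead on $n$ or on a sparsity parameter. Table~\ref{tab} summarizes the results.

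\begin{table}[htb]
\centering\footnotesize\def\arraystretch{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Source}&Problem&Samples sufficient&Samples necessary\\\hline
\cite{CC05}&SDP, advice feasible with probability $1-\eps$&$O(\min\{n,d^2\}/\eps)$&\\\hline
via \cite{BBLS23}&LP, $\adv$ known&$O(\eps^{-2}\log(n/\eps))$&\\\hline
\textbf{This work}&LP, with or without box, $\eps$ fixed&$\frac{(1+o(1))\ln n}{\eps-\ln(1+\eps)}$&$\frac{(1-o(1))\ln n}{\eps-\ln(1+\eps)}$\\
&SDP without box, or diagonal with box&$O(\frac d\eps\log\frac1\eps)$&$\Omega(d/\eps)$\\
&SDP with box&$O(d/\eps^2)$&$\Omega(d/\eps^2)$ if $\eps\ge d^{-1/2}$\\\hline
\end{tabular}
\caption{Sample bounds. All rows but the first concern $(1+\eps)$-consistency. The lower bounds in terms of $d$ place no limit on $n$.}\label{tab}
\end{table}

\paragraph{Scope.}
The three main upper bounds are proved for adversarial sequences of instances. The algorithms are deterministic and can be made robust to bad samples (Section~\ref{sec:robust}). Their steps are convex programs, which we treat as solved exactly. We do not analyze running time.

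\subsection{Overview of Our Techniques}

\paragraph{Project and shrink.}
The LP algorithm performs the usual multiplicative updates. Between instances it divides its own solution by $R$ and uses the result as the next advice. The updates never increase the relative entropy to the best advice. The division decreases it whenever the instance just solved was expensive.

\paragraph{Paying for repairs with a potential.}
For SDPs we maintain a \emph{leader}, which minimizes a regularized cost subject to all past demands. We buy the leader at the start of an instance and repair it online. The regularizer has range about $d$, so the sample bound is governed by how the repair cost depends on the rise $\Delta$ of the minimum.

\paragraph{A fast rate from the inverse matrix.}
The regularizer $-\ln\det A(x)$ only bounds the repair cost by $O(\sqrt\Delta)$. But the constraint $X\succeq B$ is also linear in $X^{-1}$ when $B$ is PSD. We impose it on a second variable $P\succeq X^{-1}$ and regularize the pair. The first-order terms then cancel, and the repair costs $O(\Delta)$.

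\paragraph{Handling box constraints.}
A variable at its upper bound cannot be scaled up. We therefore regularize the matrix $\sum_jx_j(1-x_j)A_j$, which measures the coverage that can still be added cheaply. We combine it with a version of the $D$-optimal design that no cheap set of saturated variables can destroy. Here the repair costs $O(\sqrt\Delta)$, and the resulting rate is optimal. The reason is that one saturated variable turns a PSD demand into an indefinite one, which can test a single off-diagonal entry without revealing any other.

\subsection{Additional Background and Related Work}

\paragraph{Learning the advice.}
Khodak, Balcan, Talwalkar, and Vassilvitskii \cite{KBTV22} learn predictions for several problems by running online learning over a sequence of instances. We use the same route from sequences to samples \cite{CCG04}. The scenario approach \cite{CC05} learns a fixed solution and allows no repair. Other work gives a covering algorithm samples of the constraints of the current instance and competes with its integral optimum \cite{GKL24,HKL26}.

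\paragraph{Chasing convex bodies.}
The closest work to Section~\ref{sec:lp} is by Bhattacharya, Buchbinder, Levin, and Saranurak \cite{BBLS23}; see also \cite{BCN14}. They chase packing-covering polytopes by relative entropy projections, with movement within $O(\eps^{-1}\log(n/\eps))$ of optimal and packing constraints violated by a factor $1+\eps$. Although their subject is recourse, adding the constraint $c^\top x\le\adv$ and taking coordinate-wise maxima within each instance gives the second row of Table~\ref{tab}. What is new in Theorem~\ref{thm:lp-inf} is the exact constant, the lower bound, and that $\adv$ need not be known. The function $R-1-\ln R$ was suggested by the sharp $L\log L$ maximal inequality \cite{Gil86}.

\paragraph{Bounds in terms of the dimension.}
For set cover on $d$ known elements, a ratio of $O(\sqrt{d\log d})$ follows from \cite{JLN05}. Log-determinant potentials are familiar from streaming geometry \cite{WY22}, occasional re-centering from nested body chasing \cite{ABC19}, and peeling from robust coresets \cite{AHY08}. Nikolov, Tang, and Ullman \cite{NTU26} study a different online SDP, whose variable is a matrix.

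\subsection{Organization}
Section~\ref{sec:lp} gives the bound in terms of $n$. Section~\ref{sec:sdp} gives the bounds in terms of $d$. Section~\ref{sec:lb} proves the lower bounds.

\section{Learning Algorithms for Online Covering Linear Programs}\label{sec:lp}

Throughout, $T=N+1$. In this section and the next, an algorithm that knows $T$ solves $T$ instances in a row and pays $\apx_t$ on the $t$-th. We write $\adv$ for the least cost of a vector feasible for all $T$ instances, and assume that it is finite and positive. At any moment, $\ell\le\adv$ is the least cost of a vector satisfying all constraints seen so far, in all instances. While $\ell=0$ the algorithm does nothing.

\begin{lemma}\label{lem:batch}
Suppose $\E\sum_t\apx_t\le CT\cdot\adv(\cD)$ whenever the instances are drawn independently from a distribution $\cD$. Then there is a $C$-consistent $N$-sample algorithm. In particular, this is so if $\sum_t\apx_t\le CT\cdot\adv$ on every sequence.
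\end{lemma}
\begin{proof}
Run $T$ copies, giving copy $t$ the first $t-1$ samples and then the fresh instance. Output the average of their solutions, which is feasible and non-decreasing. The cost of copy $t$ on the fresh instance is distributed as $\apx_t$. For the last claim, note that $\adv\le\adv(\cD)$ almost surely.
\end{proof}

Define the weighted relative entropy by
\[D(z\|x)=\sum_jc_j\Big(z_j\ln\frac{z_j}{x_j}-z_j+x_j\Big).\]
Let $\cX$ be any product of closed intervals in $\R_{\ge0}$. Call $K\subseteq\cX$ a \emph{covering set} if it is nonempty, closed, convex, and closed under increasing coordinates within $\cX$. Every feasible LP or SDP constraint defines a covering set. The \emph{projection} of $x$ onto $K$ is the minimizer of $D(\cdot\|x)$ over $K$. The next fact is standard.

\begin{lemma}\label{lem:proj}
The projection $x^+$ of a positive vector $x\in\cX$ onto a covering set $K$ satisfies $x^+\ge x$, and $D(z\|x^+)\le D(z\|x)$ for all $z\in K$.
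\end{lemma}
\begin{proof}
If $x_j^+<x_j$, then raising $x^+_j$ to $x_j$ would stay in $K$ and lower the objective. For the second claim, $D(z\|x)-D(z\|x^+)-D(x^+\|x)=\sum_jc_j(z_j-x_j^+)\ln(x_j^+/x_j)$, which is non-negative by first-order optimality.
\end{proof}

Algorithm~\ref{alg:lp} keeps one internal vector across all instances. Its \emph{seeding} step is a guess-and-double scheme for the unknown value of $\adv$.

\begin{algorithm}[htb]
\caption{Project and Shrink with Parameter $R>1$}\label{alg:lp}
\begin{algorithmic}[1]
\State $x\gets0$, $\sigma\gets0$.
\For{each instance}
  \For{each arriving constraint}
    \If{$\ell>2\sigma$} \Comment{seeding; a new phase starts}
      \State $\sigma\gets\ell$. Raise each $x_j$ to at least $\sigma/(nc_j)$, capped at $1$ under box constraints.
    \EndIf
    \State Project $x$ onto the constraint, and output $x$.
  \EndFor
  \State $x\gets x/R$. \Comment{shrinking}
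\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lp}
Let $\Lambda=\ln n+\ln(8\ln n+32)+4$, and let $R>1$ solve $R-1-\ln R=\Lambda/T$. For covering LPs and SDPs, with or without box constraints, Algorithm~\ref{alg:lp} satisfies
\[\sum_{t=1}^T\apx_t\le RT\cdot\adv\le\big(T+\sqrt{2\Lambda T}+\Lambda\big)\adv.\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj}, the output is feasible and non-decreasing within each instance. Let $U$ be the total cost of all increases of the internal vector so far, and let $f$ be $\ln R$ times the number of finished instances. Then $U\ge c^\top x$ at all times, and after the last shrinking
\begin{equation}\label{eq:U}
U-c^\top x\ge(1-1/R)\sum_t\apx_t.
\end{equation}

\paragraph{The basic inequality.}
Let $b$ be the moment just before a seeding with value $\sigma$. Let $e$ be a later moment between the processing of two constraints, or the end of the run. Let $z$ be a cheapest vector satisfying the constraints processed up to $e$, and let $\ell\ge\sigma$ be its cost. After the seeding at $b$, consider
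\[U-\sum_jc_jz_j\ln x_j-\ell f.\]
A projection does not increase this quantity, by Lemma~\ref{lem:proj}. A shrinking leaves it unchanged. A seeding increases it, and $U$, by at most the value of the seed. The seeds up to $e$ sum to at most $2\ell$.

Let $m=c^\top x$ at $e$. The value of $x_j$ at $e$ is at most $\max\{1,nm/\sigma\}$ times its value just after the seeding at $b$. Since $\max\{0,\ln(m/\ell)\}\le1+m/(4\ell)$, we obtain
\begin{equation}\label{eq:basic}
U_e-m/4\le U_b+\ell\big(f_e-f_b+\ln(n\ell/\sigma)+3\big).
\end{equation}

\paragraph{Early phases.}
We claim that $U\le8\sigma(f+\ln n+4)$ at the end of a phase with seed $\sigma$. Apply \eqref{eq:basic} to this phase, in which $\ell\le2\sigma$. By induction $U_b\le4\sigma(f_e+\ln n+4)$, because the previous seed is at most $\sigma/2$. Hence $\frac34U_e\le6\sigma(f_e+\ln n+4)$, as claimed.

\paragraph{Late phases.}
Let $H=8(\ln n+4)$. Let $b$ precede the first seeding with $\sigma\ge\adv/H$, which exists because the last seed is at least $\adv/2$. The claim gives $U_b\le\adv\,(f_b+1)$. Taking $e$ to be the end of the run, \eqref{eq:U} and \eqref{eq:basic} give
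\[(1-1/R)\sum_t\apx_t\le\adv\,\big(T\ln R+\ln(nH)+4\big)=\adv\cdot T(R-1).\]
This is the first inequality. For the second, put $s=\sqrt{2\Lambda/T}$ and $R'=1+s+s^2/2$. Then $\ln R'\le s$, so $R'-1-\ln R'\ge\Lambda/T$ and $R\le R'$.
\end{proof}

\subsection{Robustness and Infeasible Advice}\label{sec:robust}

The following variant of the switching argument in \cite[Appendix~B]{GLS22}, credited there to Levin, applies to all our algorithms. Taking $T=1$ in Theorems~\ref{thm:lp} and~\ref{thm:box} allows $\rho=O(\log n)$, and also $\rho=O(\sqrt d)$ for SDPs.

\begin{proposition}
Given a $\rho$-competitive algorithm and $\lambda\in(0,1]$, any online algorithm with cost $\apx$ can be converted into one with cost at most $\min\{(1+\lambda)\apx,\ (1+1/\lambda)\rho\,\opt\}$.
\end{proposition}
\begin{proof}
Simulate both algorithms, and let $x$ and $o$ be the solutions of the given and the competitive one. In each round, adopt $o$ if $c^\top o\le\lambda c^\top x$, and adopt $x$ otherwise. Output the coordinate-wise maximum of all adopted vectors. It is at most the sum of the last adopted $x$ and the last adopted $o$, which gives both bounds.
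\end{proof}

Logarithmically many samples also suffice to compete with advice that is only nearly feasible. We use the fixed-share idea of \cite{HW98}; bounds of the same type can be derived from \cite{BBLS23}.

\begin{proposition}
Given $\alpha>0$, $R>1$, and $\delta\in(0,1)$, there is an algorithm with the following guarantee. If $x',r_1,\dots,r_T\ge0$ are such that each $z_t=x'+r_t$ is feasible for instance $t$ and costs at most $\alpha$, then
\[(1-1/R)\sum_t\apx_t\le\ln R\sum_tc^\top z_t+\ln\frac n\delta\,\Big(c^\top x'+\sum_tc^\top r_t\Big)+\delta\alpha T.\]
\end{proposition}
\begin{proof}
Let $u_j=\alpha/c_j$, capped at $1$ under box constraints, and restrict the domain to $x\le u$. Instead of seeding, raise $x$ to at least $\delta u/n$ at the start of each instance. During instance $t$, track $U-\sum_jc_jz_{t,j}\ln\frac{nx_j}{\delta u_j}$.

Each raise contributes at most $\delta\alpha$, and projections do not increase the quantity. Just before shrinking, replace $z_t$ by $z_{t+1}$, where $z_{T+1}=0$. The logarithms then lie in $[0,\ln(n/\delta)]$, so this contributes at most $\ln(n/\delta)\,c^\top(z_t-z_{t+1})_+$. The shrinking contributes $c^\top z_{t+1}\ln R$. The final value is $U$, and \eqref{eq:U} finishes the proof.
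\end{proof}

\section{Learning Algorithms for Covering Semidefinite Programming}\label{sec:sdp}

We may assume that every $A_j$ is nonzero and, by passing to a subspace, that $\sum_jA_j\succ0$. We write $M^+$ for the pseudoinverse and $\circ$ for the coordinate-wise product. If $Y,M\succeq0$ and the range of $Y$ lies in that of $M$, then $Y\preceq\tr(M^+Y)\,M$.

\begin{lemma}[Kiefer and Wolfowitz \cite{KW60}]\label{lem:kw}
For every nonempty $J\subseteq[n]$ there is a \emph{design} $v\ge0$, supported on $J$ and with $c^\top v=1$, such that for all $j\in J$ the range of $A(v)$ contains that of $A_j$, and $\tr(A(v)^+A_j)\le dc_j$.
\end{lemma}
\begin{proof}
These are the optimality conditions for maximizing $\ln\det A(v)$, where the determinant is taken on the range of $\sum_{j\in J}A_j$.
\end{proof}

\paragraph{Phases.}
Let $\alpha$ be the least integer power of two with $\alpha\ge\ell$. When a demand changes $\alpha$, we restart from that demand in a new \emph{phase}. An instance cut by a restart counts as an instance in each phase it meets, and we output the coordinate-wise maximum of the solutions.

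Consider a phase with $T'\le T$ instances, and let $\ell'\le\min\{\alpha,\adv\}$ be the least cost of satisfying all its demands. Suppose that every phase costs at most $T'\ell'+\alpha\Xi$, where $\Xi\ge1$. The values $T'-1$ sum to at most $T$, and the values $\alpha$ sum to at most $4\adv$. Hence
\begin{equation}\label{eq:phases}
\sum_t\apx_t\le(T+8\Xi)\,\adv.
\end{equation}
From now on we study one phase. We scale $c$ so that $\alpha=1$, and put $Z=\{z\in\cX:c^\top z\le1\}$.

\begin{definition}
A \emph{scheme of range $\Gamma$} consists of a compact convex set of states $y$, each having a vector $z\in Z$ as a component, a lower semicontinuous convex function $\Psi$ from states to $[0,\infty]$, and a closed convex set of states $K(B)$ for each demand $B$. We require that every $z\in Z$ be the component of a state $y$ with $\Psi(y)\le\Gamma$ that lies in $K(B)$ for all demands $B\preceq A(z)$.
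\end{definition}

Fix $\eta\ge0$. During instance $t$ of the phase, the \emph{leader} is a minimizer of
\[G_t(y)=\eta t\,c^\top z+\Psi(y)\]
over the intersection of the sets $K(B)$ for all demands seen in the phase. Algorithm~\ref{alg:sdp} serves demands from an earlier leader, called the \emph{center}. Its candidates are specified separately for each scheme.

\begin{algorithm}[htb]
\caption{Follow the Leader and Repair, in Instance $t$ of a Phase}\label{alg:sdp}
\begin{algorithmic}[1]
\State $x\gets0$, $y\gets$ the leader. \Comment{$y$ is the center of the first epoch}
\For{each arriving demand $B$}
  \State $y'\gets$ the new leader, $\Delta\gets G_t(y')-G_t(y)$.
  \If{$\Delta>1/100$}
    \State $y\gets y'$, $\Delta\gets0$. \Comment{a new epoch starts}
  \EndIf
  \State Build from $y$ a \emph{candidate} $\tilde x\in\cX$ with $A(\tilde x)\succeq B$, and set $x\gets\max\{x,\tilde x\}$.
\EndFor
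\end{algorithmic}
\end{algorithm}

Let $z_t$ be the component of the first center of instance $t$, and let $\Delta_t$ be the total rise of $\min G_t$ during that instance. Define $D_\Psi(y',y)=\Psi(y')-\Psi(y)-\Psi'(y;y'-y)$, where $\Psi'$ is the one-sided directional derivative. This divergence is non-negative for convex $\Psi$ and additive in $\Psi$.

\begin{lemma}\label{lem:leader}
Algorithm~\ref{alg:sdp} has the following properties.
\begin{enumerate}
\item[(i)] Whenever a candidate is built, $D_\Psi(y',y)\le\Delta\le\min\{\Delta_t,1/100\}$.
\item[(ii)] Instance $t$ has at most $100\Delta_t$ epochs after its first.
\item[(iii)] $\sum_t(\eta\,c^\top z_t+\Delta_t)\le\eta T'\ell'+\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The center $y$ minimizes $G_t$ over a convex set containing $y'$. So $G_t'(y;y'-y)\ge0$, which gives (i). Each new epoch uses up more than $1/100$ of the rise, which gives (ii).

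Part (iii) is the be-the-leader argument of \cite{KV05}. The minimum of $G_t$ at the start of instance $t$ exceeds the final minimum of $G_{t-1}$ by at least $\eta\,c^\top z_t$. It then rises by $\Delta_t$. Initially $G_0=\Psi\ge0$, and the last minimum is at most $\eta T'\ell'+\Gamma$ by the definition of a scheme.
\end{proof}

The function $\nu-1-\ln\nu$ is at least $(\nu-1)^2/4$ on $(0,2]$ and exceeds $1/4$ for $\nu>2$. Therefore
\begin{equation}\label{eq:eig}
\sum_i(\nu_i-1-\ln\nu_i)\le\Delta\le\frac1{100}\quad\Longrightarrow\quad|\nu_i-1|\le2\sqrt\Delta\ \text{ for all }i.
\end{equation}

\begin{theorem}\label{thm:sdp}
For covering SDPs without box constraints, there is an online algorithm with
\[\sum_{t=1}^T\apx_t\le\big(T+O(d\log(2+T/d))\big)\adv.\]
\end{theorem}

\begin{proof}
Let $v$ be a design for $[n]$. Conjugating all matrices by $A(v)^{-1/2}$, we may assume that $A(v)=I$. Then $\tr A(z)\le d$ on $Z$. Put $\gamma=\min\{1,d/T\}$ and $X(z)=A(z)+\gamma I=A(z+\gamma v)$.

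\paragraph{The scheme.}
A state is a pair $(z,P)$ with $z\in Z$, $P\preceq(2/\gamma)I$, and
\[Q(z,P)=\begin{pmatrix}X(z)&I\\I&P\end{pmatrix}\succeq0.\]
Let $K(B)$ consist of the states with $B^{1/2}PB^{1/2}\preceq I$, or equivalently $B\preceq P^{-1}$. Let $\Psi=d\ln(4/\gamma)-\ln\det Q$. It is non-negative because $\det Q\le\det X\det P\le2^d(2/\gamma)^d$.

Given $z\in Z$, take $P=(A(z)+\gamma I/2)^{-1}$. This is a state, and it lies in $K(B)$ whenever $B\preceq A(z)$. Moreover,
\[\det Q=\det P\,\det(X(z)-P^{-1})=\det(I+2A(z)/\gamma)^{-1}\ge(\gamma/3)^d.\]
So the scheme has range $\Gamma=d\ln(12/\gamma^2)$.

\paragraph{The candidate.}
Let $(z,P)$ be the center and $(z',P')$ the leader, with block matrices $Q$ and $Q'$. We claim that $\tilde x=(1+4\Delta)(z+\gamma v)$ covers $B$.

We have $D_\Psi=\sum_i(\nu_i-1-\ln\nu_i)$, where the $\nu_i$ are the eigenvalues of $Q^{-1}Q'$. With $\mu=2\sqrt\Delta$, \eqref{eq:eig} gives $-\mu Q\preceq Q'-Q\preceq\mu Q$. If $\mu=0$, then $B\preceq P^{-1}\preceq X(z)$ and we are done. Otherwise the two matrices
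\[Q_\pm=Q\pm(Q'-Q)/\mu\]
are PSD, and their off-diagonal blocks equal $I$. For $a,b\in\R^d$, evaluate the quadratic form of $Q_\pm$ at $(a,-\sqrt{1\pm\mu}\,b)$ and average over the two signs. With $\rho=(\sqrt{1+\mu}+\sqrt{1-\mu})/2$, the result is
\[a^\top X(z)a-2\rho\,a^\top b+b^\top P'b\ge0.\]
Taking $b=\rho P'^{-1}a$ shows that $X(z)\succeq\rho^2P'^{-1}\succeq\rho^2B$. Finally, $\rho^2=(1+\sqrt{1-\mu^2})/2\ge1/(1+\mu^2)$, which proves the claim.

\paragraph{The cost.}
Within an epoch the candidates are non-decreasing. The first epoch costs at most $c^\top z_t+\gamma+8\Delta_t$, and each later one costs at most $3$. By Lemma~\ref{lem:leader}(ii),
\[\apx_t\le c^\top z_t+\gamma+308\Delta_t.\]
Take $\eta=1/308$. By Lemma~\ref{lem:leader}(iii), the phase costs at most $T'\ell'+d+308\Gamma$. Now apply \eqref{eq:phases}.
\end{proof}

\subsection{Adding Box Constraints}

The candidate above scales up both the center and the design, and either step can leave the box. We first construct a design that remains useful when a cheap solution occupies part of the box.

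\begin{lemma}\label{lem:design}
There are a partition $[n]=E\cup F$, a vector $w\in[0,\frac1{4d}]^n$ with $c^\top w\le1$ and $w_j=\frac1{4d}$ on $E$, and a PSD matrix $M$ with the same range $S$ as $\sum_{j\in F}A_j$, such that:
\begin{enumerate}
\item[(a)] $\tr(M^+A_j)\le dc_j$ for all $j\in F$;
\item[(b)] $M\preceq4A\big((\mathbf1-\bar z)\circ w\big)$ for all $\bar z\in[0,1]^n$ with $c^\top\bar z\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $w=0$. While $c^\top w<1$ and $J=\{j:w_j<\frac1{4d}\}$ is nonempty, take a design $v_i$ for $J$ and add $\pi_iv_i$ to $w$. Here $\pi_i$ is as large as the conditions $w\le\frac1{4d}\mathbf1$ and $c^\top w\le1$ allow. Every step but the last removes an index from $J$. Let $F$ be the final $J$. If $F$ is empty, take $M=0$.

Otherwise $\sum_i\pi_i=1$, and $S$ lies in the range of every $M_i=A(v_i)$. Let $\Pi$ be the orthogonal projection onto $S$, and define $M$ by the harmonic mean
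\[M^+=\Pi\Big(\sum_i\pi_iM_i^+\Big)\Pi.\]
Part (a) follows by averaging the bounds of Lemma~\ref{lem:kw}.

For (b), put $\rho_i=d\,c^\top(\bar z\circ v_i)$ and $s_i=\max\{0,1-\rho_i\}$. Lemma~\ref{lem:kw} gives $A(\bar z\circ v_i)\preceq\rho_iM_i$, so
\[\bar M:=A\big((\mathbf1-\bar z)\circ w\big)\succeq\sum_i\pi_is_iM_i.\]
Also $\sum_i\pi_i\rho_i=d\,c^\top(\bar z\circ w)\le1/2$, and hence $\sum_i\pi_i\sqrt{s_i}\ge1/2$.

Fix $a\in\R^d$ and let $b=Ma\in S$. For each $i$ we have $a^\top Ma=a^\top b\le(a^\top M_ia)^{1/2}(b^\top M_i^+b)^{1/2}$. Multiply by $\pi_i\sqrt{s_i}$, sum over $i$, and apply Cauchy--Schwarz:
\[\tfrac12\,a^\top Ma\le(a^\top\bar Ma)^{1/2}(b^\top M^+b)^{1/2}=(a^\top\bar Ma)^{1/2}(a^\top Ma)^{1/2}.\qedhere\]
\end{proof}

\paragraph{The scheme.}
Let $g=\sqrt{d/T}$, $\beta=\max\{1,g\}$, and $k=d/\beta=\min\{d,\sqrt{dT}\}$. The states are the vectors $z\in Z$, and $K(B)=\{z\in Z:A(z)\succeq B\}$. Define a positive definite operator on $S$ by
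\[W(z)=\beta M+\sum_{j\in F}z_j(1-z_j)A_j.\]
Let $\Psi=2k+\Psi_1+\Psi_2+\Psi_3$, where determinants are taken on $S$ and
\[\Psi_1=-\ln\frac{\det W(z)}{\det(\beta M)},\qquad
\Psi_2=k\sum_{j\in F}c_j(1-z_j)\ln(1-z_j),\qquad
\Psi_3=\sum_{j\in E}c_j(z_j+w_j)\ln\Big(1+\frac{z_j}{w_j}\Big).\]
All three are convex; for $\Psi_1$ this uses that $W$ is concave in the PSD order. Lemma~\ref{lem:design}(a) and the bound $\ln\det(I+Y)\le\tr Y$ give $\Psi_1\in[-k,0]$. Since $-s\le(1-s)\ln(1-s)\le0$ on $[0,1]$, we have $\Psi_2\in[-k,0]$. Finally, $\Psi_3\in[0,2\ln(1+4d)]$. As $k\ge\sqrt d$, the scheme has range $\Gamma=O(k)$.

For a center $z$, a number $\theta\ge0$, and a vector $r\ge0$ supported on $E$, put
\[\tilde x(\theta,r)=\min\{\mathbf1,\ (1+\theta)z+4\beta\theta w+r\}.\]

\begin{lemma}\label{lem:repair}
Suppose $z,z'\in Z$ and $D_\Psi(z',z)\le\Delta\le1/100$. Let $\theta=5\sqrt\Delta$, and let $r_j=(z_j'-z_j)_+$ for $j\in E$. Then $A(\tilde x(\theta,r))\succeq A(z')$.
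\end{lemma}

\begin{proof}
By continuity we may assume $\Delta>0$. Write $\delta=z'-z$, $W=W(z)$, and $W'=W(z')$. Then
\begin{equation}\label{eq:split}
\sum_{j\in F}\delta_jA_j=(W'-W)+\sum_{j\in F}(z_j'^2-z_j^2)A_j.
\end{equation}
We bound the two terms by multiples of $W$.

The derivative of $W(\cdot)$ at $z$ in direction $\delta$ is $W'-W+\sum_{j\in F}\delta_j^2A_j\succeq W'-W$. So $D_{\Psi_1}(z',z)\ge\sum_i(\nu_i-1-\ln\nu_i)$, where the $\nu_i$ are the eigenvalues of $W^{-1}W'$. By \eqref{eq:eig}, $W'-W\preceq2\sqrt\Delta\,W$.

For the second term, only the indices in $F_+=\{j\in F:\delta_j>0\}$ matter. The second derivative of $(1-u)\ln(1-u)$ is $1/(1-u)$, which is increasing. Hence
\[k\sum_{j\in F_+}\frac{c_j\delta_j^2}{1-z_j}\le2D_{\Psi_2}(z',z)\le2\Delta.\]
Put $s=\sqrt{2\Delta}\le1$. For $j\in F_+$, the AM--GM inequality gives
\[z_j'^2-z_j^2=2z_j\delta_j+\delta_j^2\le sz_j(1-z_j)+\frac{z_j\delta_j^2}{s(1-z_j)}+\delta_j^2\le sz_j(1-z_j)+\frac{\delta_j^2}{s(1-z_j)}.\]
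By Lemma~\ref{lem:design}(a), $A_j\preceq dc_jM\preceq kc_jW$. So the second term of \eqref{eq:split} is at most $(s+2\Delta/s)W=2\sqrt{2\Delta}\,W$. Together, $\sum_{j\in F}\delta_jA_j\preceq\theta W$.

Let $\bar z$ agree with $z'$ on $E$ and with $z$ on $F$, so that $c^\top\bar z\le2$. By Lemma~\ref{lem:design}(b),
\[A(z')\preceq A(\bar z)+\theta W\preceq A(\hat x),\qquad\text{where}\quad\hat x=\bar z+\theta(\mathbf1-\bar z)\circ(z+4\beta w).\]
Since $\theta\le1/2$ and $z_j+4\beta w_j\le1+\beta/d\le2$, we have $\hat x\le\mathbf1$. Since $\bar z\le z+r$, it follows that $\hat x\le\tilde x(\theta,r)$.
\end{proof}

\begin{theorem}\label{thm:box}
For covering SDPs with or without box constraints, there is an online algorithm with
\[\sum_{t=1}^T\apx_t\le\big(T+O(\sqrt{dT})\big)\adv.\]
\end{theorem}

\begin{proof}
If there are no box constraints, rescale the variables within the phase so that $c=\mathbf1$. Then $Z\subseteq[0,1]^n$, so we may impose the box. We run Algorithm~\ref{alg:sdp} with the scheme above.

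\paragraph{The candidate.}
The vector $r$ of Lemma~\ref{lem:repair} need not increase over time, so we choose $(\theta,r)$ by projections. Identify $(\theta,r)$ with the positive vector $q=\big(1+\theta,\ (z_j+w_j+r_j)_{j\in E}\big)$, whose coordinates have weights $1$ and $(c_j)_{j\in E}$. Each epoch starts at the point $q^0$ with $\theta=0$ and $r=0$. On demand $B$, project $q$ onto
\[\{q\ge q^0:A(\tilde x(\theta,r))\succeq B\},\]
and use $\tilde x(\theta,r)$ as the candidate. This set is nonempty by Lemma~\ref{lem:repair}. It is a covering set because each coordinate of $\tilde x$ is concave and non-decreasing in $(\theta,r)$.

\paragraph{The cost of an epoch.}
Let $z'$ and $\Delta$ be the leader and the rise at the last demand of the epoch, and let $q^*$ be the point given by Lemma~\ref{lem:repair}. Since $z'$ satisfies all demands of the epoch, $q^*$ lies in every set onto which we projected. By Lemma~\ref{lem:proj}, the final $q$ satisfies
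\[D(q^*\|q)\le D(q^*\|q^0)\le\tfrac12(5\sqrt\Delta)^2+D_{\Psi_3}(z',z)\le14\Delta.\]
Let $m(q)$ be the weighted sum of the coordinates of $q$. The scalar bound $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and the triangle inequality give $D(p\|q)\ge(\sqrt{m(p)}-\sqrt{m(q)})^2$. Hence $\sqrt{m(q)}\le\sqrt{m(q^0)}+2\sqrt{14\Delta}$. As $m(q^0)\le3$ and $\Delta\le1/100$,
\[\theta+c^\top r=m(q)-m(q^0)\le4\sqrt{42\Delta}+56\Delta\le32\sqrt\Delta.\]

\paragraph{The cost of a phase.}
The output on an instance is at most the sum over its epochs of $(1+\theta)z+r$, plus a single term $4\beta\theta_{\max}w$. Here $\theta_{\max}$ is the largest $\theta$ in any of its epochs. Let $\xi_t=\min\{\sqrt{\Delta_t},1/10\}$. The first epoch contributes at most $c^\top z_t+32\xi_t$, each later one at most $4.2$, and the last term at most $128\beta\xi_t$. Thus
\begin{equation}\label{eq:boxcost}
\apx_t\le c^\top z_t+160\beta\xi_t+420\Delta_t.
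\end{equation}
We have $\beta\xi_t\le g+\Delta_t/g$. This is clear if $\beta=g$, and follows from AM--GM if $\beta=1$. Take $1/\eta=420+160/g$. By Lemma~\ref{lem:leader}(iii), the phase costs at most $T'\ell'+160gT+\Gamma/\eta$. Each of $gT$, $k$, and $k/g$ is at most $\sqrt{dT}$, so \eqref{eq:phases} finishes the proof.
\end{proof}

\subsection{Diagonal Matrices}

\begin{proposition}\label{prop:diag}
If all $A_j$ and all demands are diagonal, then even with box constraints there is a $\big(1+O(\frac dT\log(2+\frac Td))\big)$-consistent $N$-sample algorithm.
\end{proposition}
\begin{proof}
On instance $t$, buy the cheapest vector feasible for all earlier instances. It can fail only if instance $t$ sets a strict record for the demand in one of the $d$ diagonal entries. For independent instances this has probability at most $\min\{1,d/t\}$. So the expected number of failures is $O(d\log(2+T/d))$.

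In the background, run the algorithm of Theorem~\ref{thm:box} on all instances with $\beta=1$, $k=d$, and $\eta=0$. After a failure, take the maximum with its solution for the rest of that instance. Inequality \eqref{eq:boxcost} still holds, and Lemma~\ref{lem:leader}(iii) gives $\sum_t\Delta_t=O(d)$ in each phase. So the extra cost is $O(\adv)$ per failure, plus $O(d\cdot\adv)$ in total. Apply Lemma~\ref{lem:batch}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

The bounds in this section hold for randomized algorithms. In each proof we draw $\cD$ at random, and averaging then gives a fixed hard distribution.

\subsection{Linear Programs}

\begin{theorem}\label{thm:lp-lb}
Fix $R>1$ and $\delta\in(0,1)$. If $N\le(1-\delta)\ln n/(R-1-\ln R)$, then every $N$-sample algorithm for covering LPs, with or without box constraints, has consistency at least $R-o(1)$ as $n\to\infty$.
\end{theorem}

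Applying this with a slightly larger $R$, and combining it with Theorem~\ref{thm:lp} and Lemma~\ref{lem:batch}, proves Theorem~\ref{thm:lp-inf}. The construction plants a solution in the classical instance with nested sets \cite{BN09}.

\begin{proof}
Fix constants $\eps\in(0,1)$, $h>0$, and $L\in\mathbb N$. Let $c=\mathbf1$ and $k=\ln n$, and write $x(S)=\sum_{j\in S}x_j$.

\paragraph{The distribution.}
Put each variable in a planted set $\Pi$ independently with probability $k/n$. An \emph{ideal instance} gives each variable an independent exponential lifetime, with mean $R$ if it is planted and mean $1$ otherwise. Let $S_i$ be the set of variables with lifetime at least $ih$. The constraints are
\[x(S_i)\ge b_i:=(1-\eps)e^{-ih/R},\qquad i=0,\dots,L.\]
The distribution $\cD_\Pi$ draws an ideal instance, and replaces it by the empty instance if $\mathbf1_\Pi/k$ is infeasible.

With probability $1-o(1)$ we have $\big||\Pi|-k\big|\le\eps k/2$. In that case $\adv(\cD_\Pi)\le1+\eps$, and a Chernoff bound shows that an instance is replaced with probability $e^{-\Omega(k)}$. So with probability $1-o(1)$, none of the $N+1=O(\log n)$ instances is replaced. We will bound $\apx$ from below by a bounded random variable, so we may work with ideal instances at a loss of $o(1)$. We also reveal all lifetimes in the samples.

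\paragraph{The samples identify no planted variable.}
Let $\mathcal L_j$ be the likelihood ratio, planted against unplanted, of the $N$ sampled lifetimes of $j$. A lifetime $\xi$ adds $(1-1/R)\xi-\ln R$ to $\ln\mathcal L_j$. For planted $j$, these terms are independent and sub-exponential with mean $R-1-\ln R$. Their sum has mean at most $(1-\delta)\ln n$, so a Chernoff bound gives
\[p:=\Pr[\mathcal L_j>n/k^2\mid j\in\Pi]\le n^{-\Omega(1)}.\]
By a change of measure, the same event has probability at most $pk^2/n$ for unplanted $j$. Hence, except with probability $(k+k^2)p=o(1)$, all $j$ have $\mathcal L_j\le n/k^2$.

Condition on such samples and on the sets $S_0,\dots,S_i$ of the fresh instance. Different variables are independent, so each $j\in S_i$ is planted with odds at most $\frac{k}{n-k}\cdot\frac n{k^2}\cdot e^{Lh}=o(1)$. It is therefore absent from $S_{i+1}$ with probability at least $(1-o(1))(1-e^{-h})$.

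\paragraph{The cost.}
Let $y^i$ be the solution of the algorithm after constraint $i$, scaled down so that $y^i(S_i)=b_i$. In the event that $S_i$ is empty, which has probability $o(1)$, put $y^i=0$. Variables never decrease, so
\[V:=\sum_{i=0}^Ly^i(S_i\setminus S_{i+1})\le\min\{\apx,L+1\}.\]
The previous paragraph gives $\E V\ge(1-o(1))(1-e^{-h})\sum_{i=0}^Lb_i$. As $L\to\infty$, the product $(1-e^{-h})\sum_ib_i$ tends to $(1-\eps)(1-e^{-h})/(1-e^{-h/R})$. This tends to $(1-\eps)R$ as $h\to0$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Semidefinite Programs}

\begin{theorem}\label{thm:sdp-lb}
There is a constant $c_0>0$ with the following property. For all $d\ge5$ and $T=N+1$, there are costs and $d\times d$ matrices $A_j$ for which every $N$-sample algorithm has consistency at least:
\begin{enumerate}
\item[(a)] $1+c_0\min\{d/T,\sqrt{d/T}\}$, for diagonal instances with or without box constraints;
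\item[(b)] $1+c_0\sqrt{d/T}$, for general instances with box constraints, provided that $T\le(d-1)^2/32$.
\end{enumerate}
\end{theorem}

\begin{proof}
Variables have unit cost unless stated otherwise. In a diagonal instance we call the diagonal positions \emph{rows}. A variable covers a row if its entry there is $1$, and its other entries are $0$. To request a row is to raise its demand to $1$.

\paragraph{Both parts when $T\le d/288$.}
Let $k=\lfloor\sqrt{d/(2T)}\rfloor\ge12$, and form $2T$ blocks of $k^2$ rows. There is one variable for each way of covering $k$ rows in every block. Hide a uniformly random variable. An instance picks a uniform block and requests, in random order, the $k$ rows that the hidden variable covers there. Thus $\adv(\cD)\le1$.

With probability at least $1/2$, the fresh block occurs in no sample. Condition on this, and let $C$ be the expected cost. Each request is uniform among at least $k^2-k$ rows, so its expected coverage on arrival is at most $Ck/(k^2-k)$. Hence $C\ge k-Ck/(k-1)$, and $C\ge k/3$. The consistency is at least $k/6\ge1+k/12$.

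\paragraph{Part (a) when $T>d/288$.}
Let $h=\lfloor(d-1)/2\rfloor$ and $p=\min\{1,h/(2T)\}$. Use a row $0$ and rows $(i,\pm1)$ for $i\in[h]$. The variable $\sigma\in\{\pm1\}^h$ covers row $0$ and the rows $(i,\sigma_i)$. Hide a uniform $\sigma^*$. An instance requests row $0$ and then, with probability $p$, the row $(i,\sigma_i^*)$ for a uniform $i$. Again $\adv(\cD)\le1$.

After the first request the algorithm has paid some $m\ge1$. With probability at least $p/2$, a second request comes and its index $i$ occurs in no sample. Its sign is then uniform, so with conditional probability at least $1/2$ the row has coverage at most $m/2$. In that case the final cost is at least $m+1-m/2\ge3/2$. Thus $\E[\apx]\ge1+p/8$.

\paragraph{Part (b) when $T>d/288$.}
Let $b=\lceil8T/(d-1)\rceil$. Then $b=O(T/d)$ and $2b\le d-1$. On the vertex set $[d-1]$, place $\lfloor(d-1)/(2b)\rfloor$ disjoint copies of $K_{b,b}$. This graph has at least $(d-1)b/4\ge2T$ edges.

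For an absolute constant $C_0\ge1$, at least $3/4$ of all $b\times b$ sign matrices have operator norm at most $C_0\sqrt b$ \cite[Theorem~4.4.5]{Ver18}. Call a signing $\sigma$ of the edges \emph{good} if it meets this bound on every copy. Let $S_\sigma$ be its signed adjacency matrix, and put $\eps=1/(C_0\sqrt b)$ and $H=4/\eps$. For good $\sigma$ we have $\|\eps S_\sigma\|\le1$. There is one variable for each good $\sigma$, and one more variable $x_0$ of cost $\eps/100$. Their matrices are
\[A_\sigma=1\oplus(I+\eps S_\sigma),\qquad A_0=0\oplus(H-1)I.\]

Hide a uniform good signing $\sigma^*$. An instance picks a uniform edge $f=\{i,j\}$, sets $a=(e_i+\sigma_f^*e_j)/\sqrt2$, and presents
\[B^{(1)}=1\oplus0,\qquad B^{(2)}=1\oplus(H+\eps/2)\,aa^\top.\]
It reveals only $f$ and $\sigma^*_f$. Note that $a^\top S_\sigma a=\sigma_f\sigma_f^*$.

We check that $x_0=x_{\sigma^*}=1$ is always feasible. For $|u|\le1$ we have $\frac1{H+u}\le\frac1H-\frac u{H^2}+\frac2{H^3}$. Hence
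\[a^\top(HI+\eps S_{\sigma^*})^{-1}a\le\frac1H-\frac\eps{H^2}+\frac2{H^3}=\frac1H-\frac\eps{2H^2}\le\frac1{H+\eps/2},\]
which is equivalent to $HI+\eps S_{\sigma^*}\succeq(H+\eps/2)aa^\top$. So $\adv(\cD)\le1+\eps/100$.

After the first demand, the algorithm has $m=\sum_\sigma x_\sigma\ge1$. Test the second demand on the vector $a$. Because of the box constraint $x_0\le1$, it forces
\begin{equation}\label{eq:force}
\sum_\sigma x_\sigma(1+\eps\sigma_f\sigma_f^*)\ge1+\eps/2.
\end{equation}
With probability at least $1/2$, the edge $f$ occurs in no sample. Given all the chosen edges, flipping $\sigma_f^*$ leaves the signing good with probability at least $2/3$. On the intersection of these two events, the flip preserves both the distribution and everything the algorithm has seen through the first demand. So with probability at least $1/6$, we have $\sum_\sigma x_\sigma\sigma_f\sigma_f^*\le0$ after the first demand.

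In that case \eqref{eq:force} implies that the final sum $m'=\sum_\sigma x_\sigma$ satisfies $m+2(m'-m)\ge1+\eps/2$, and so $m'\ge1+\eps/4$. Therefore $\E[\apx]\ge1+\eps/24$, and the consistency is $1+\Omega(\eps)=1+\Omega(\sqrt{d/T})$.
\end{proof}

\section{Conclusion}

Matching the best fixed advice online takes a number of samples that is logarithmic in the number of variables, or linear in the dimension of the matrices. For SDPs, box constraints change the dependence on the accuracy from about $1/\eps$ to $1/\eps^2$.

Several questions remain. Without box constraints, our bounds differ by a factor $\log(1/\eps)$. With box constraints, we do not know the best consistency when $N$ is much larger than $d^2$. The lower bounds in terms of $d$ use very many variables, so the joint dependence on $n$ and $d$ is open. Finally, it would be interesting to extend Section~\ref{sec:sdp} to advice that is only nearly feasible, or that depends on features of the instance.

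\end{document}
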